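\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\pF}{\pi^F_g}
\newcommand{\pO}{\pi^O_g}
\newcommand{\policy}[1]{\par\medskip\noindent
  \fbox{\parbox{0.97\linewidth}{#1}}\par\medskip}

\title{Arbitrarily Slow Almost Sure Regret:\\ A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Cowan and Katehakis on
sequential allocation: for any slowly increasing function $g$, their
$g$-Forcing and $g$-Inflated Sample Mean policies have pseudo-regret almost
surely asymptotic to an explicit multiple of $g(n)$. The proof uses only the
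strong law of large numbers and the pigeonhole principle.

The optimal bandit need not be unique, which answers a question of those
authors. The same counting also recovers their bounds on the remainder terms,
with smaller constants for the index policy.
\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Pseudo-regret, Forced
Exploration, Index Policies, Pigeonhole Principle

\section{Introduction and Summary}

A controller takes one sample per period from one of $K\ge2$ bandits. The
$k$-th sample from bandit $i$ yields the reward $X^i_k$, where
$\{X^i_k\}_{k\ge1}$ is an i.i.d.\ sequence with unknown distribution $F_i$ and
finite mean $\mu_i$. Let $\bar X^i_k$ be the average of its first $k$ terms. By
the Strong Law of Large Numbers,
\begin{equation}\label{slln}
\lim_k \bar X^i_k=\mu_i\quad\text{(a.s.)}.
\end{equation}
If the variance $\sigma_i^2$ is finite, the Law of the Iterated Logarithm
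\cite{HW} gives
\begin{equation}\label{lil}
\limsup_k\ \pm\frac{\bar X^i_k-\mu_i}{\sqrt{\ln\ln k/k}}=\sigma_i\sqrt2
\quad\text{(a.s.)}.
\end{equation}
No other outside result is used, and Eq.~\eqref{lil} is needed only for the
remainder bounds of Theorem~\ref{t:rem}.

Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Bandit $i$ is
\emph{optimal} if $\Delta_i=0$, and $K^*\ge1$ denotes the number of optimal
bandits. Under a policy $\pi$, let $\pi(t)$ be the bandit sampled in period
$t$. The \emph{count} $T^i_\pi(n)$ is the number of samples taken from bandit
$i$ in periods $1,\dots,n$, and the \emph{pseudo-regret} is
\begin{equation}\label{regret}
\tilde R_\pi(n)=\sum_{i=1}^K\Delta_i\,T^i_\pi(n).
\end{equation}

The main theorem of Cowan and Katehakis \cite{CK} says that $\tilde R_\pi(n)$
can be made to grow as slowly as one likes, almost surely. Given a rate $g$,
they exhibit two policies, one based on forcing and one on an index, and show
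for $K^*=1$ that each satisfies
\[
\tilde R_\pi(n)=C_\pi\,g(n)+o(g(n))\quad\text{(a.s.)}
\]
with an explicit constant $C_\pi$. We prove this for the same two policies, with
the same constants when $K^*=1$, and for every $K^*$ (Theorem~\ref{t:main}).

Most of the work in \cite{CK} goes into lower bounds on the counts, which are
obtained by following the dynamics of each policy. We instead inspect a single
period. No policy can spend more than $Km$ periods on bandits whose count is
below $m$. Hence, for $m$ of order $g(n)$, there is a period close to $n$ in
which a bandit with count at least $m$ is sampled. Each of the two policies
takes such a sample only when \emph{all} the bandits have been explored enough,
and this is the lower bound. It does not matter which bandit was sampled, so
ties for the best mean cause no difficulty.

Section~\ref{s:main} states the results, numbered as their counterparts in
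\cite{CK}. Appendices~\ref{a:force} and~\ref{a:index}, about a page together,
contain all the work needed for the main theorem. Appendix~\ref{a:rem} treats
the remainder term of the index policy and is not needed for the main theorem.

\section{Related Literature}\label{s:lit}

Robbins \cite{R} showed that playing the best sample mean, except on a sparse
schedule of exploration periods fixed in advance, earns average reward $\mu^*$
almost surely. If all that is wanted is \emph{some} policy with pseudo-regret
of order $g(n)$, his argument with a suitably thinned schedule supplies one, and
we claim no novelty for that. It does not cover the two policies of \cite{CK},
whose exploration periods depend on the data. The logarithmic lower bounds of
Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK} concern policies
whose \emph{expected} regret is small on every instance, a requirement that is
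not imposed here.

Later work has reused the arguments of \cite{CK}. Fan and Glynn \cite{FG} adapt
them to obtain a strong law for the regret of a UCB policy with a unique optimal
bandit. Gupta, Sethi and Agrawal \cite[Theorem 5.1]{GSA} extend the forcing
result to an empirical likelihood index, by a proof that follows that of
\cite[Proposition 1]{CK}. A deterministic lower bound on the counts under a
similar forcing rule appears in Garivier and Kaufmann \cite[Lemma 17]{GK}.

The closest work in method is that of Khamaru and Zhang \cite[Section 5.1]{KZ}.
They find limits in probability for the counts of a UCB policy with known
horizon and sub-Gaussian rewards, allowing several optimal bandits. They absorb
the sampling error into the numerator of the exploration bonus, and compare
indices at the last time a bandit is sampled. We use pathwise forms of both
devices. Our upper bound for the index policy is, in outline, the usual optimism
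argument, as in Auer, Cesa-Bianchi and Fischer \cite{ACF}. The count in
Lemma~\ref{l:count} is also familiar from upper bounds, including those of
\cite{ACF,CK}. The contribution here is to obtain the lower bounds from it.

\section{Main Theorems}\label{s:main}

The following notion is taken from \cite{CK}.

\begin{definition}
A policy $\pi$ is \emph{$g$-good} if each family $\{F_i\}$ with finite means
admits a non-random constant $C_\pi<\infty$ with
$\limsup_n\tilde R_\pi(n)/g(n)\le C_\pi$ almost surely.
\end{definition}

\begin{theorem}\label{t:main}
Let $g$ be positive, increasing, unbounded and concave on $[K,\infty)$, with
$g(n)=o(n)$. Then $g$-good policies exist. More precisely, the policies $\pF$
and $\pO$ defined below satisfy, almost surely,
\[
\lim_n\frac{\tilde R_{\pF}(n)}{g(n)}=S_\Delta:=\sum_{i=1}^K\Delta_i,
\qquad
\lim_n\frac{\tilde R_{\pO}(n)}{g(n)}=K-K^*.
\]
\end{theorem}

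The two limits are Theorems~\ref{t:force} and~\ref{t:index}. From now on $g$ is
as in Theorem~\ref{t:main}. Its chord over $[s,n]$ is no steeper than its chord
over $[K,n]$, so
\begin{equation}\label{chord}
0\le g(n)-g(s)\le (n-s)\,\frac{g(n)}{n-K}\qquad(K\le s<n).
\end{equation}

We say that bandit $i$ is \emph{chosen at time $t$} if $\pi(t+1)=i$. Its count
at that time is $T^i_\pi(t)$. Ties in either policy may be broken in any way.

\begin{lemma}\label{l:count}
For any policy and any integer $m\ge1$, there are at most $Km$ times at which
the chosen bandit has count below $m$.
\end{lemma}

\begin{proof}
Each bandit is chosen at most once with each of the counts $0,1,\dots,m-1$.
\end{proof}

\subsection{The $g$-Forcing Policies}

\policy{{\bf $g$-Forcing policy $\pF$} \cite{CK}. Begin with one sample from
every bandit. At time $t\ge K$, if some count is below $g(t)$, choose a bandit
with the smallest count. If not, choose a bandit with the largest sample mean.}

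\begin{theorem}\label{t:force}
Almost surely, $\tilde R_{\pF}(n)/g(n)\to S_\Delta$.
\end{theorem}

The remainder is in fact bounded.

\begin{theorem}\label{t:forcerem}
Almost surely,
\[
0\le\liminf_n\big(\tilde R_{\pF}(n)-S_\Delta g(n)\big)
\le\limsup_n\big(\tilde R_{\pF}(n)-S_\Delta g(n)\big)\le S_\Delta .
\]
\end{theorem}

Both theorems rest on the next proposition, proved in Appendix~\ref{a:force}.

\begin{proposition}\label{p:force}
Almost surely, for every sub-optimal $i$ and all large $n$,
\[
g(n-K)\le T^i_{\pF}(n)\le\lceil g(n)\rceil .
\]
\end{proposition}

\begin{proof}[Proof of Theorems \ref{t:force} and \ref{t:forcerem}]
Multiply by $\Delta_i$ and sum over $i$. We have $\lceil g(n)\rceil<g(n)+1$, and
$g(n)-g(n-K)\to0$ by Eq.~\eqref{chord}. This gives Theorem~\ref{t:forcerem}, and
dividing by $g(n)$ gives Theorem~\ref{t:force}.
\end{proof}

\subsection{The $g$-Index Policies}

\policy{{\bf $g$-Inflated Sample Mean policy $\pO$} \cite{CK}. Begin with one
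sample from every bandit. At time $t\ge K$, choose a bandit with the largest
index
\[
u_i(t)=\bar X^i_{T^i_{\pO}(t)}+\frac{g(t)}{T^i_{\pO}(t)} .
\]}

\begin{theorem}\label{t:index}
Almost surely, $\tilde R_{\pO}(n)/g(n)\to K-K^*$.
\end{theorem}

We need the following two bounds. They are proved, independently of each other,
in Appendix~\ref{a:index}.

\begin{proposition}\label{p:up}
For every sub-optimal $i$, almost surely
$\limsup_n T^i_{\pO}(n)/g(n)\le1/\Delta_i$.
\end{proposition}

\begin{proposition}\label{p:low}
For every $i$, optimal or not, almost surely
$\limsup_n g(n)/T^i_{\pO}(n)\le\Delta_i$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:index}]
The propositions give $\Delta_iT^i_{\pO}(n)/g(n)\to1$ for each of the $K-K^*$
sub-optimal bandits. Sum these limits, using Eq.~\eqref{regret}.
\end{proof}

\noindent{\bf Remark 1:} For $K^*>1$, Cowan and Katehakis note that the order
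constant is at most $K-K^*$, and ask for the matching lower bound
\cite[Remark 2]{CK}. Theorem~\ref{t:index} provides it. We do not address their
separate conjecture on how the samples are shared among the optimal bandits.

\medskip
For the remainder term, assume finite variances, and write
\[
L(n)=\sqrt{g(n)\ln\ln g(n)},\qquad
c_i=\sigma_i\sqrt{2/\Delta_i}\quad(\Delta_i>0),\qquad
c=\sum_{i:\Delta_i>0}c_i .
\]

\begin{theorem}\label{t:rem}
If all variances are finite, then almost surely:

a) $\limsup_n\big(\tilde R_{\pO}(n)-(K-K^*)g(n)\big)/L(n)\le c$;

b) if $g(n)=O(n^{2/3})$, then
$\liminf_n\big(\tilde R_{\pO}(n)-(K-K^*)g(n)\big)/L(n)\ge-c$.
\end{theorem}

Theorem 5 of \cite{CK} assumes $K^*=1$. It has $2c$ in (a), for
$g(n)=o(n/\ln\ln n)$, and $-3c$ in (b), for $g(n)=o(n^{2/3})$.
Theorem~\ref{t:rem} is the sum over $i$ of the next two bounds, which are proved
in Appendix~\ref{a:rem}.

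\begin{proposition}\label{p:remup}
If all variances are finite, then for every sub-optimal $i$, almost surely
\[
\limsup_n\frac{\Delta_iT^i_{\pO}(n)-g(n)}{L(n)}\le c_i .
\]
\end{proposition}

\begin{proposition}\label{p:remlow}
If in addition $g(n)=O(n^{2/3})$, then for every sub-optimal $i$, almost surely
\[
\liminf_n\frac{\Delta_iT^i_{\pO}(n)-g(n)}{L(n)}\ge-c_i .
\]
\end{proposition}

\section{Comparison between Proofs}

For the forcing policy, the proof in \cite{CK} tracks the deficit
$g(t)-\min_iT^i_\pi(t)$ through an initial transient and then through each later
change of mode. Here it is enough to note that among $K+1$ consecutive choices
some bandit occurs twice.

For the upper bound on the index policy, \cite{CK} splits each count into three
sums of indicators and proves a separate lemma about the index. Here one chain
of inequalities suffices. This chain already proves that $g$-good policies
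exist. For that bare statement Robbins's argument is also only a few lines long,
but ours needs neither a schedule nor the fact that every bandit is sampled
infinitely often.

The largest saving is in the lower bound for the index policy. The proof in
\cite{CK} starts from the upper bound and from $K^*=1$. It shows in turn that
the optimal count grows linearly, that the optimal index converges, and that
every bandit is sampled infinitely often. It then controls the other indices,
and the growth of $g$, between consecutive samples of the optimal bandit. All of
this is replaced by one application of Lemma~\ref{l:count} and one comparison
of indices.

The method of \cite{KZ} also singles out an optimal bandit, and needs a separate
proof that this bandit receives a linear share of the samples. That proof relies
on the bonus dominating the sampling error, which fails for the bonus $g(n)/k$
when $g$ is slow and $k$ is of order $n$. Our proof has no such step.

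\section{Relaxing Assumptions: The Rewards and the Function $g$}

As in \cite{CK}, independence serves only to supply Eqs.~\eqref{slln}
and~\eqref{lil}. Every argument applies to any single sample path on which the
relevant limits hold.

Differentiability of $g$, assumed in \cite{CK}, is never used.
Proposition~\ref{p:up} needs only that $g$ is non-decreasing and unbounded, so
$\pO$ is $g$-good for every such $g$. In
Theorems~\ref{t:main}--\ref{t:index}, concavity and sub-linearity can be
replaced by $g(n+1)-g(n)\to0$, the hypothesis used for forcing in \cite{GSA}.
Indeed, this gives $g(n)=o(n)$, and $g(n)-g(s)=o(n-s)$ as $n>s\to\infty$. These
facts suffice, because the proofs of those theorems apply Eq.~\eqref{chord} only
to get $g(n)-g(s)=o(1)$ when $n-s=O(1)$, and $g(n)-g(s)=o(g(n))$ when
$n-s=O(g(n))$.

\begin{thebibliography}{99}

\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
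Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning} 47 (2002), 235--256.

\bibitem{BK} A.~N. Burnetas and M.~N. Katehakis.
Optimal adaptive policies for sequential allocation problems.
\emph{Advances in Applied Mathematics} 17 (1996), 122--142.

\bibitem{CK} W.~Cowan and M.~N. Katehakis.
Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily
slow growing regret. arXiv:1505.02865 (2015). Published as
Exploration--exploitation policies with almost sure, arbitrarily slow growing
asymptotic regret, \emph{Probability in the Engineering and Informational
Sciences} 34 (2020). Our references are to the arXiv version.

\bibitem{FG} L.~Fan and P.~W. Glynn.
The typical behavior of bandit algorithms. arXiv:2210.05660 (2022).

\bibitem{GK} A.~Garivier and E.~Kaufmann.
Optimal best arm identification with fixed confidence.
\emph{Conference on Learning Theory} (2016). arXiv:1602.04589.

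\bibitem{GSA} P.~Gupta, A.~Sethi and S.~Agrawal.
Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055 (2026).

\bibitem{HW} P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
\emph{American Journal of Mathematics} 63 (1941), 169--176.

\bibitem{KZ} K.~Khamaru and C.-H. Zhang.
Inference with the upper confidence bound algorithm. arXiv:2408.04595 (2024).

\bibitem{LR} T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics} 6 (1985), 4--22.

\bibitem{R} H.~Robbins.
Some aspects of the sequential design of experiments.
\emph{Bulletin of the American Mathematical Society} 58 (1952), 527--535.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{p:force}}\label{a:force}

Fix a sample path on which Eq.~\eqref{slln} holds for every bandit, and write
$T^j=T^j_{\pF}$.

\begin{proof}
Call a time $t\ge K$ \emph{free} if every count is at least $g(t)$. At any other
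time $t\ge K$ the chosen bandit has count below $g(t)$. By Lemma~\ref{l:count}
this happens at most $K\lceil g(n)\rceil=o(n)$ times up to time $n$, so there
are infinitely many free times.

By Eq.~\eqref{chord}, $g(s+K+1)\le g(s)+1$ for all large $s$. Let such an $s$ be
free. Some bandit is chosen at two of the times $s+1,\dots,s+K+1$. At the later
of these, $t$, its count is at least $g(s)+1\ge g(t)$, so $t$ is free. Thus
consecutive free times are eventually at most $K+1$ apart. For large $n$ there is
therefore a free time in $[n-K,n]$, and so $T^j(n)\ge g(n-K)$ for every $j$.

In particular all counts tend to infinity. By Eq.~\eqref{slln}, from some time
$t_0$ on, only optimal bandits can have the largest sample mean. A sub-optimal
$i$ is then chosen only when $T^i(t)<g(t)$. Hence
$T^i(n)\le\max\{t_0,\lceil g(n)\rceil\}$, which equals $\lceil g(n)\rceil$ for
large $n$.
\end{proof}

\section{Proofs of Propositions \ref{p:up}, \ref{p:low}}\label{a:index}

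Fix a sample path on which Eq.~\eqref{slln} holds for every bandit, and write
$T^j=T^j_{\pO}$. Let $\epsilon>0$. Only finitely many pairs $(j,k)$ have
$|\bar X^j_k-\mu_j|>\epsilon$. So there is a finite $B\ge0$ with
$|\bar X^j_k-\mu_j|\le\epsilon+B/k$ for \emph{all} $j$ and $k$. Consequently, for
every $j$ and every $t\ge K$,
\begin{equation}\label{env}
\mu_j-\epsilon+\frac{g(t)-B}{T^j(t)}\ \le\ u_j(t)\ \le\
\mu_j+\epsilon+\frac{g(t)+B}{T^j(t)} .
\end{equation}
Fix $t_0\ge K$ with $g(t_0)\ge B$.

\begin{proof}[Proof of Proposition \ref{p:up}]
Take $\epsilon<\Delta_i/2$, and let $j$ be optimal. If $i$ is chosen at a time
$t\ge t_0$, then by Eq.~\eqref{env},
\[
\mu^*-\epsilon\ \le\ u_j(t)\ \le\ u_i(t)\ \le\
\mu_i+\epsilon+\frac{g(t)+B}{T^i(t)},
\]
so $T^i(t)\le(g(t)+B)/(\Delta_i-2\epsilon)$. Hence, for $n\ge K$,
\[
T^i(n)\le\max\Big\{t_0,\ 1+\frac{g(n)+B}{\Delta_i-2\epsilon}\Big\}.
\]
Divide by $g(n)$, let $n\to\infty$, and then let $\epsilon\to0$.
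\end{proof}

\begin{proof}[Proof of Proposition \ref{p:low}]
Put $m=\lceil(g(n)+B)/\epsilon\rceil$ and $r=n-Km$. Since $m=o(n)$, we have
$r\ge t_0$ for large $n$, and $g(r)/g(n)\to1$ by Eq.~\eqref{chord}. By
Lemma~\ref{l:count}, at one of the $Km+1$ times $s\in[r,n]$ the chosen bandit $j$
has count at least $m$. Then Eq.~\eqref{env} gives, for every $i$,
\[
\mu_i-\epsilon+\frac{g(r)-B}{T^i(n)}\ \le\ u_i(s)\ \le\ u_j(s)\ \le\
\mu^*+\epsilon+\frac{g(n)+B}{m}\ \le\ \mu^*+2\epsilon .
\]
Thus $\limsup_n g(n)/T^i(n)\le\Delta_i+3\epsilon$. Let $\epsilon\to0$.
\end{proof}

\section{Proofs of Propositions \ref{p:remup}, \ref{p:remlow}}\label{a:rem}

Fix a sample path on which Eqs.~\eqref{slln} and~\eqref{lil} hold for every
bandit. Write $T^j=T^j_{\pO}$, and put
\[
e_j(t)=\bar X^j_{T^j(t)}-\mu_j,\qquad
\psi(x)=\sqrt{\ln\ln x/x},\qquad
\rho(t)=\psi(g(t))=L(t)/g(t).
\]
Below, $i$ is sub-optimal and $j$ is optimal. Propositions~\ref{p:up}
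and~\ref{p:low} give $T^i(t)\sim g(t)/\Delta_i$ and $T^j(t)/g(t)\to\infty$. Since
$x^{1/4}\psi(x)$ is eventually decreasing, the latter implies
$\psi(T^j(t))=o(\rho(t))$. Therefore Eq.~\eqref{lil} yields
\begin{equation}\label{err}
T^i(t)\,|e_i(t)|\le(c_i+o(1))L(t),\qquad e_j(t)=o(\rho(t)).
\end{equation}
By the definition of the indices,
\begin{equation}\label{id}
\Delta_iT^i(t)-g(t)
=T^i(t)\big(u_j(t)-u_i(t)\big)-T^i(t)\,\frac{g(t)}{T^j(t)}
+T^i(t)\big(e_i(t)-e_j(t)\big).
\end{equation}
By Eq.~\eqref{err}, the last term is at most $(c_i+o(1))L(t)$ in absolute value.
Note also that $L$ is eventually increasing and tends to infinity.

\begin{proof}[Proof of Proposition \ref{p:remup}]
Let $t$ be the last time before $n$ at which $i$ is chosen. Then
$T^i(n)=T^i(t)+1$, and $t\to\infty$ with $n$. At time $t$ the first two terms on
the right of Eq.~\eqref{id} are non-positive, so
\[
\Delta_iT^i(n)-g(n)\ \le\ \Delta_i+\Delta_iT^i(t)-g(t)\ \le\
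(c_i+o(1))L(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:remlow}]
The hypothesis gives $g(n)/n=O(g(n)^{-1/2})=o(\rho(n))$. We first show that, for
every optimal $j$,
\begin{equation}\label{bonus}
g(n)/T^j(n)=o(\rho(n)).
\end{equation}
If $K^*=1$ this is immediate, since $T^j(n)\sim n$. In general, put
$m=\lfloor n/(2K)\rfloor$. By Lemma~\ref{l:count} there is a time $s\in[n/2,n]$
at which the chosen bandit $l$ has count at least $m$. For large $n$ this $l$ is
optimal, because sub-optimal counts are $o(n)$. Also $g(s)\ge g(n)/3$ by
Eq.~\eqref{chord}, so $\rho(s)\le\sqrt3\,\rho(n)$. Now $u_j(s)\le u_l(s)$ and
Eq.~\eqref{err} give
\[
\frac{g(n)}{3\,T^j(n)}\ \le\ \frac{g(s)}{T^j(s)}\ \le\
\frac{g(n)}{m}+e_l(s)-e_j(s)=o(\rho(n)),
\]
which proves Eq.~\eqref{bonus}.

Let $t$ be the last time before $n$ at which an optimal bandit is chosen, and
call that bandit $j$. Sub-optimal counts are $O(g(n))$, so $n-t=O(g(n))$. Hence
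$t\to\infty$, and by Eq.~\eqref{chord},
\[
g(n)-g(t)=O\big(g(n)^2/n\big)=o(L(n)).
\]
At time $t$ the first term on the right of Eq.~\eqref{id} is non-negative, and
the second is $o(L(t))$ by Eq.~\eqref{bonus}. Therefore
\[
\Delta_iT^i(n)-g(n)\ \ge\ \Delta_iT^i(t)-g(t)-o(L(n))\ \ge\
-(c_i+o(1))L(n).\qedhere
\]
\end{proof}

\end{document}
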